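# Recovery-Resilient Assignments for Peer Reviews: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Tan, Wu, Bei and Xu showed that a *review graph* guarantees perfect calibration of noiseless linear reviewers exactly when a doubly-connected component covers all items. A conference, however, chooses an *assignment*, and the review graph records only part of it. We ask which assignments guarantee perfect calibration for all true qualities at once. Consider a uniformly random assignment with $d\ge3$ reviews per item and $k\ge 3$ items per reviewer, in which no two reviewers share two items. We prove that with high probability it has this guarantee if $(d-2)(k-2)>4$, and lacks it if $(d-2)(k-2)<4$. In the second case there are qualities for which no algorithm can identify even the best item. Geometrically, this locates the threshold at which a random point–line configuration can no longer be drawn in the real plane. The three pairs with $(d-2)(k-2)=4$ remain open.

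## 1 Introduction

Reviewers use different scales, so their scores can be compared only through the items that they have in common. Whether calibration is possible therefore depends on the assignment. For additive biases, connectivity is enough [10]. For linear scoring functions [13], Tan et al. [16] introduced least square calibration (LSC). They called a review graph *recovery-resilient* if LSC recovers all qualities under every assignment inducing that graph, and they characterized this property by double connectivity.

Their necessity proof chooses an assignment in which every item has only two reviewers. It leaves open whether a *given* assignment, with three or more reviews per item, recovers all qualities. A guarantee for all qualities is useful because it needs no assumption on how the qualities are related to the assignment.

Two lines of earlier work bear on this question. The first fixes one quality vector, usually a generic one, so that recovery becomes a rank condition. It includes Whiteley's theory of scene analysis [18], affine rigidity [5], liftability of configurations [3] and the linking of measurement scales [15]. Generic results do not exclude exceptional quality vectors.

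The second line asks which incidence structures can be drawn with points and straight lines [6]. Comparing the numbers of equations and unknowns suggests an answer, but this count fails already for Desargues' configuration [2]. Roy [14] recently showed that the problem is $\exists\mathbb R$-complete even with three points per line and five lines per point. To our knowledge, no threshold was known for random configurations.

**Summary of Contributions.** We first show that an assignment is resilient exactly when it satisfies a Sylvester–Gallai type statement: any distinct points that are collinear on each reviewer's items all lie on one line. This is also equivalent to always identifying the top $n$ items.

Our main result is the threshold $(d-2)(k-2)=4$. Above it, random assignments are resilient although they have no double connection at all. Below it, we construct non-collinear real drawings. The table shows the behavior, with high probability, at every pair of loads.

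| Reviews per item | Not resilient | Open | Resilient |
|---|---|---|---|
| $d=3$ | $k=3,4,5$ | $k=6$ | $k\ge7$ |
| $d=4$ | $k=3$ | $k=4$ | $k\ge5$ |
| $d=5$ | $k=3$ | | $k\ge4$ |
| $d=6$ | | $k=3$ | $k\ge4$ |
| $d\ge7$ | | | $k\ge3$ |

## 2 Problem Formulation

**Scores and Calibration.** There are $N$ items and $M\ge1$ reviewers. Reviewer $j$ is assigned a set $I_j\subseteq[N]$ with $|I_j|\ge3$. The true qualities $x^*(i)$ are distinct reals. For $i\in I_j$, reviewer $j$ reports $a_jx^*(i)+b_j$, where $a_j>0$ and $b_j$ are unknown.

In this setting LSC is a feasibility problem [16]. It asks for $x\in\mathbb R^N$ that, on each $I_j$, is an increasing affine function of $j$'s scores with consecutive gaps at least $1$. A solution is a *perfect recovery* if $x=ax^*+b$ for some $a>0$ and $b$.

**Definition 2.1 (Resilient Assignment).** An assignment is *resilient* if, for all true qualities and all linear scoring functions, every LSC solution is a perfect recovery.

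**Random Assignments.** Fix $d,k\ge3$ and let $N\to\infty$ with $dN=kM$. A *$(d,k)$-configuration* is an assignment in which every item has $d$ reviewers, every reviewer has $k$ items, and no two reviewers share two items. We choose one uniformly, with items and reviewers labeled. We write w.h.p. for "with probability tending to 1".

The proofs use the *pairing model*. Each item has $d$ stubs, each reviewer has $k$ slots, and stubs are matched to slots by a uniform bijection. This gives a bipartite *incidence multigraph*. A *$t$-cycle* is a cycle through $t$ items and $t$ reviewers. It is standard that the numbers $X_t$ of $t$-cycles converge to independent Poisson variables with means
$$\lambda_t=\frac{((d-1)(k-1))^t}{2t}.$$
The event $X_1=X_2=0$ thus has probability bounded away from zero. Conditioning on it gives a uniform configuration.

## 3 The Threshold for Resilience

### 3.1 Resilience as an Incidence Theorem

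We begin by removing the scores from the problem. A *drawing* of an assignment consists of distinct points $p_1,\dots,p_N\in\mathbb R^2$ such that each set $\{p_i:i\in I_j\}$ is collinear. It is *flat* if all $N$ points are collinear.

**Proposition 3.1.** *For any assignment and any $1\le n<N$, the following are equivalent.*

1. *The assignment is resilient.*
2. *Every drawing is flat.*
3. *Any two quality vectors that can produce the same scores have the same top $n$ items.*

*Proof.* (2)⇒(1). If $x$ is feasible, the points $(x^*(i),x(i))$ form a drawing. Flatness gives $x=ax^*+b$, and any one reviewer shows that $a>0$.

(1)⇒(3). A large multiple of the second vector is feasible for the scores of the first.

(3)⇒(2). Take a drawing that is not flat. By the Sylvester–Gallai theorem, some line contains exactly two of its points, $p_u$ and $p_v$. Choose a point $O$ on this line and on no other line spanned by the drawing. The drawing then lies on exactly $N-1$ lines through $O$.

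Apply a projective map that sends a further line through $O$ to infinity and makes these $N-1$ lines vertical. The new points $(x_i,y_i)$ have distinct abscissas, except that $x_u=x_v$. By choosing the line at infinity in the appropriate gap, we arrange that exactly $n-1$ items have $x_i>x_u$.

No reviewer's line is vertical, because $|I_j|\ge3$. So for small $\eta>0$, both $x+\eta y$ and $x-\eta y$ have distinct entries and are increasing affine functions of $x$ on each $I_j$. They can produce the same scores, but they place $u,v$ at ranks $n,n+1$ in opposite orders. ∎

For example, the Fano plane is a resilient assignment of seven items to seven reviewers, although any two of its reviewers share only one item.

### 3.2 Above the Threshold

A drawing has $2N$ unknowns and must satisfy $(k-2)M=\kappa N$ equations, where
$$\kappa=\frac{d(k-2)}{k}.$$
The condition $(d-2)(k-2)>4$ is the same as $\kappa>2$.

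**Theorem 3.2.** *If $(d-2)(k-2)>4$, then w.h.p. every drawing of a random $(d,k)$-configuration is flat. Hence the configuration is w.h.p. resilient.*

*Proof Sketch.* Impose the collinearity equations one at a time and follow an irreducible component containing the drawing. At most about $2N$ equations lower its dimension, and Bézout's inequality leaves only exponentially many possible components. Each remaining equation must hold automatically, which is unlikely if its line carries few points. Lines with many points do give free equations, but an expansion lemma shows that enough other equations survive. The full proof is in Appendix A.1.

**Remark 3.3.** The procedure `Repeat-Union2` of [16] makes no merge on a configuration. Theorem 3.2 is consistent with the characterization there, because the review graph forgets which edges come from the same item. The theorem covers $d=k=5$, the loads in the main experiment of [16].

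### 3.3 Below the Threshold

A shortage of equations does not by itself produce a drawing. All solutions might be flat, have coincident points, or fail to be real.

**Theorem 3.4.** *If $d,k\ge3$ and $(d-2)(k-2)<4$, then w.h.p. a random $(d,k)$-configuration has a drawing in which distinct reviewers have distinct lines. Hence it is w.h.p. not resilient.*

*Proof Sketch.* By projective duality we may take $k=3$. Color the items with four colors so that each reviewer sees exactly two, and collapse each color class to a point. All equations then hold trivially. We give a combinatorial condition under which this solution is nonsingular and can be perturbed to separate all points and lines. A second moment argument shows that a coloring with this property exists. The full proof is in Appendix A.2.

**Remark 3.5.** The bad quality vectors here depend on the assignment. The theorem rules out a guarantee for all qualities, for every algorithm and every acceptance quota $n$. It does not say that typical qualities cause a failure.

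## 4 Connection to Other Problems

### 4.1 Realizability of Configurations

Theorem 3.2 implies that, for fixed $k\ge5$, almost no labeled combinatorial $(n_k)$ configuration in the sense of [6] is geometric.

Counting zero patterns of polynomials [7, 12] is an established route to such statements. Nelson [11] used it to show that almost all matroids are nonrepresentable. Dvir [4] uses pattern counting for a Sylvester–Gallai problem on random graphs of at least logarithmic degree. Our proof belongs to this family. To reach the exact constant, it replaces the $N^{\Theta(N)}$ collinearity patterns by $e^{O(N)}$ varieties determined by part of the assignment, and it treats long lines separately.

In the other direction, Theorem 3.4 applies to the $(5,3)$-configurations for which Roy [14] proves that drawability is $\exists\mathbb R$-complete. Almost all of them can be drawn with distinct points and lines. We do not exclude additional incidences in these drawings.

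### 4.2 Rigidity and Random Colorings

Perturbing a collapsed placement is a familiar device in rigidity theory, for instance in Tay's proof of Laman's theorem [17]. Our linearized equations describe parallel redrawings [18], and their dependencies are stresses as in [2]. The second moment calculation follows the scheme used for proper colorings in [1, 9].

## 5 Conclusion

Random regular assignments become resilient when the scores supply more than two equations per item, and double connectivity is not needed for this. Our methods do not decide the critical pairs $(3,6)$, $(4,4)$ and $(6,3)$. Modulo projective maps these systems have only eight surplus equations, whereas our argument needs linearly many. It would also be useful to find explicit resilient configurations near the threshold, and to obtain guarantees under perception noise.

## Appendix A: Missing Proofs

### A.1 Proof of Theorem 3.2

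**Theorem (Restatement).** *If $\kappa>2$, then w.h.p. every drawing of a random $(d,k)$-configuration is flat.*

We work in the pairing model. Call $S\subseteq[N]$ *closed* if every reviewer has $0$, $1$ or $k$ slots matched to $S$. Let $m_1(S)$ and $m_k(S)$ count the reviewers of the last two kinds, so that $m_1(S)+k\,m_k(S)=d|S|$.

**Lemma A.1.** *There is $\tau\in(1/\kappa,1)$ such that w.h.p. every closed set with $0<|S|<N$ has $m_1(S)>\tau d|S|$.*

*Proof.* For parameters $\rho,\tau$, put
$$u=\frac{\rho-1+\tau}{k\tau},\qquad v=\frac{\rho(k-1)}k .$$
We first find $\rho<k(1-1/d)$ and $\tau>1/\kappa$ such that $u>1$ and
$$\alpha+k\alpha^u\beta^v+\beta^\rho\le1\qquad\text{for all }0<\alpha<1,\ \beta=1-\alpha.\tag{1}$$

For $\rho\ge2$, the inequality $\sinh((\rho-1)s)\ge(\rho-1)\sinh s$ at $\beta=e^{-2s}$ gives
$$1-\alpha-\beta^\rho=\beta(1-\beta^{\rho-1})\ge(\rho-1)\alpha\beta^{\rho/2}.$$
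So (1) follows if $\alpha^A\beta^B\le(\rho-1)/k$, where $A=u-1$ and $B=v-\rho/2$.

At the limiting values $\rho=k(1-1/d)>2$ and $\tau=1/\kappa$, we have
$$A=d\Big(1-\frac1k\Big)\Big(1-\frac2k\Big)+\frac3k-2,\qquad B=\Big(1-\frac1d\Big)\frac{k-2}2,\qquad \frac{\rho-1}k=1-\frac1d-\frac1k .$$
All three increase with $d,k\ge3$. It therefore suffices to check the four minimal pairs with $\kappa>2$, using $\max_\alpha\alpha^A\beta^B=A^AB^B/(A+B)^{A+B}$.

| $(d,k)$ | $A$ | $B$ | $\max\alpha^A\beta^B$ | $1-1/d-1/k$ |
|---|---|---|---|---|
| $(3,7)$ | $13/49$ | $5/3$ | $<0.47$ | $11/21$ |
| $(4,5)$ | $13/25$ | $9/8$ | $<0.36$ | $11/20$ |
| $(5,4)$ | $5/8$ | $4/5$ | $<0.38$ | $11/20$ |
| $(7,3)$ | $5/9$ | $3/7$ | $<0.51$ | $11/21$ |

The inequalities are strict, so we may slightly decrease $\rho$ and increase $\tau$. This proves (1).

Now fix $S$ with $|S|=\alpha N$. The slots matched to $S$ form a uniform set of size $\alpha dN$. Consider the slot sets that meet each reviewer in $k$, $1$ or $0$ slots. Give a reviewer weight $\alpha$, $\alpha^u\beta^v$ or $\beta^\rho$ respectively, and give the slot set the product of these weights. By (1), the total weight of all such slot sets is at most $1$.

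Suppose such a set has size $\alpha dN$ and $m_1=\theta\alpha dN$ with $\theta\le\tau$. It then has $(1-\theta)\alpha M$ full reviewers and $(\beta-(k-1)\theta\alpha)M$ empty ones. Its weight is
$$\alpha^{(1-\theta+k\theta u)\alpha M}\,\beta^{\rho\beta M}\ \ge\ e^{-\rho MH(\alpha)},$$
where $H(\alpha)=-\alpha\ln\alpha-\beta\ln\beta$. There are thus at most $e^{\rho MH(\alpha)}$ such sets.

By Stirling's formula, the expected number of violating sets $S$ of size $\alpha N$ is at most
$$\binom N{\alpha N}\binom{dN}{\alpha dN}^{-1}e^{\rho MH(\alpha)}=O\big(e^{-cNH(\alpha)}\big),\qquad c=d-1-\frac{\rho d}{k}>0,$$
uniformly in $\alpha$. The sum over $1\le\alpha N\le N-1$ tends to zero. ∎

*Proof of Theorem 3.2.* Let $\varepsilon=\frac13\min(\kappa-2,\ \kappa\tau-1)$ and $L=\lceil2\kappa/\varepsilon\rceil$. Choose constants $1=\gamma_0>\gamma_1>\dots>\gamma_L>0$, each sufficiently small in terms of the previous one.

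Suppose that $X_1=0$, that the conclusion of Lemma A.1 holds, and that some drawing is not flat. Rotate the drawing so that its abscissas are distinct. The items on any line form a closed set $S\ne[N]$, so
$$(k-2)\,m_k(S)\le\kappa(1-\tau)|S|.\tag{2}$$

**Separating long and short lines.** Two lines share at most one point. Hence, for fixed $\gamma$ and large $N$, at most $2/\gamma$ lines have $\gamma N$ or more items, and their sizes sum to at most $N+O(1)$. By pigeonhole there is $\ell<L$ such that the lines with sizes in $[\gamma_{\ell+1}N,\gamma_\ell N)$ have total size at most $\varepsilon N/\kappa$.

Call a line *long* if it has at least $\gamma_\ell N$ items. Let $r\le2/\gamma_\ell$ be the number of long lines and $U$ the set of items on them. Assign each item of $U$ to one long line through it. Let $J$ be the set of reviewers whose lines have fewer than $\gamma_{\ell+1}N$ items. By (2),
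$$(k-2)|J|\ge\kappa N-\kappa(1-\tau)|U|-\varepsilon N-O(1).$$

The drawing is described by $D=2N-|U|+2r$ parameters: all abscissas, the ordinates outside $U$, and the slope and intercept of each long line. For large $N$,
$$(k-2)|J|-D\ \ge\ (\kappa-2)(N-|U|)+(\kappa\tau-1)|U|-\varepsilon N-O(1)\ \ge\ \varepsilon N.\tag{3}$$

**Finding a variety.** For $j\in J$ and $3\le s\le k$, let $f_{j,s}$ be the determinant expressing collinearity of the items in slots $1,2,s$ of reviewer $j$. It has degree at most $3$ in the parameters.

Start with $W=\mathbb C^D$ and process these slots $(j,s)$ in a fixed order. If $f_{j,s}$ vanishes on $W$, put the slot in a set $R$. Otherwise replace $W$ by an irreducible component of $W\cap\{f_{j,s}=0\}$ that contains the drawing. Each replacement lowers the dimension, so (3) gives $|R|\ge\varepsilon N$.

For the final $W$, let $E_j(W)$ be the set of items that are collinear with the first two items of $j$ identically on $W$. Since $W$ contains the drawing,
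$$|E_j(W)|<\gamma_{\ell+1}N\ \text{ for all } j\in J,\qquad\text{and each slot }(j,s)\in R\text{ holds an item of }E_j(W).\tag{4}$$

**The union bound.** Fix $\ell$. There are at most $(2+2/\gamma_\ell)^N\,2^M\,2^{dN}$ choices for $U$ with its partition, $J$ and $R$. Fix these as well, and reveal the unconditioned pairing on all slots outside $R$. This determines every polynomial used in a replacement.

By Bézout's inequality [7], the degrees of the components of $W\cap\{f=0\}$ sum to at most $\deg W\cdot\deg f$. So there are at most $3^D\le 27^N$ candidates for the final $W$. For each candidate, the sets $E_j(W)$ are already determined.

The remaining stubs are matched to $R$ uniformly. Thus (4) has conditional probability at most
$$\frac{(d\gamma_{\ell+1}N)^{|R|}}{|R|!}\le\Big(\frac{ed\gamma_{\ell+1}}\varepsilon\Big)^{\varepsilon N}.$$
If $\gamma_{\ell+1}$ is small enough in terms of $\gamma_\ell$, the total for this $\ell$ is at most $2^{-N}$. Summing over $\ell$, applying Lemma A.1, and conditioning on $X_1=X_2=0$ completes the proof. ∎

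### A.2 Proof of Theorem 3.4

**Theorem (Restatement).** *If $d,k\ge3$ and $(d-2)(k-2)<4$, then w.h.p. a random $(d,k)$-configuration can be drawn with distinct points and distinct lines.*

One of $d,k$ equals $3$. Exchanging items and reviewers turns a uniform $(d,k)$-configuration into a uniform $(k,d)$-configuration. Projective duality preserves the conclusion, since finitely many points can always be moved into the affine plane. We therefore assume $k=3$ and $d\in\{3,4,5\}$, and work in the pairing model.

#### From a coloring to a drawing

A *coloring* is a map $\sigma:[N]\to[4]$ under which the three slots of each reviewer show exactly two colors. The *flag* of an incidence is the pair $(a,b)$, where $a$ is the color of its item and $b$ is the other color seen by its reviewer. A cycle of the incidence multigraph is *bad* if the flag changes at most twice around it.

All 1-cycles are bad. So are all 2-cycles: the flag can change only at the two items if they have the same color, and only at the two reviewers otherwise.

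Define a multigraph $\Gamma$ on the items. Each reviewer contributes one edge, joining the items in its two slots of equal color. The *direction* of this edge is the color of the third slot. A path is *straight* if all its edges have the same direction. A vertex of a subgraph is *loose* if it has degree one, or degree two with two different directions.

Fix $c_1,\dots,c_4\in\mathbb R^2$ with no three collinear, and let $h_{ab}(z)=\det(z,c_b-c_a)$. For fixed $a$, these three linear forms are pairwise independent. To an edge $e=vv'$ with color $a$ and direction $b$, attach the form
$$L_e(z)=h_{ab}(z_{v'}-z_v),\qquad z\in(\mathbb R^2)^N.$$
A *stress* with terminals $u,v$, possibly equal, is a vector $\omega$ such that $\sum_e\omega_eL_e$ depends only on $z_u$ and $z_v$. Every loose vertex of its support is a terminal.

A coloring is *good* if it has no bad cycle and

> (S) for every stress, each component of the support has at most as many edges as vertices.

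**Lemma A.2.** *An assignment with a good coloring can be drawn with distinct points and distinct lines.*

*Proof.* We first note that

> (∗) two distinct vertices of the incidence graph cannot be joined by two constant-flag paths with different flags.

Indeed, such paths are edge-disjoint. Following one until it first returns to the other would give a bad cycle.

Next consider a nonzero stress. If a component of its support contains a cycle, then it is unicyclic by (S). Each vertex where this cycle changes direction is either loose or carries a pendant tree with a leaf. There are at most two loose vertices, so the cycle is bad, a contradiction. Every component is therefore a tree. Counting loose vertices again, the support is a single straight path between two distinct terminals.

In particular, the forms $L_e$ are linearly independent. Let $\mathcal K$ be their common kernel. Suppose $u\ne v$ have color $a$ and $h_{ab}(z_u-z_v)$ vanishes on $\mathcal K$. This form is then a combination of the $L_e$, so a straight path joins $u$ to $v$. The dependence on $z_u$ shows that its direction is $b$.

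Choose $z\in\mathcal K$ outside finitely many proper subspaces. For $u,v$ of color $a$ we then have
$$h_{ab}(z_u-z_v)=0\ \Longrightarrow\ u=v,\text{ or a path of direction $b$ joins $u$ and $v$}.\tag{5}$$
By (5) and (∗), distinct items of the same color have $z_u\ne z_v$.

Look for points of the form $p_v=c_{\sigma(v)}+\eta\zeta_v$. If $v,v'$ have color $a$ and $w$ has color $b$, then for $\eta\neq0$ these three points are collinear exactly when
$$h_{ab}(\zeta_{v'}-\zeta_v)+\eta\det(\zeta_{v'}-\zeta_v,\ \zeta_w-\zeta_v)=0.\tag{6}$$
At $\eta=0$ the reviewers' equations are $L_e(\zeta)=0$, which are independent. The implicit function theorem gives real solutions $\zeta(\eta)$ that tend to $z$ as $\eta\to0$. For small $\eta\ne0$ the points $p_v$ are distinct.

Suppose that reviewers $j\ne j'$ have the same line along a sequence $\eta\to0$. They must see the same two colors $a,b$. Choose $v\in I_j$ and $v'\in I_{j'}$ of color $a$, and $w\in I_j$ of color $b$. Taking the limit in (6) gives $h_{ab}(z_{v'}-z_v)=0$. By (5), a path with constant flag $(a,b)$ joins $j$ and $j'$. By symmetry, so does a path with constant flag $(b,a)$. This contradicts (∗). ∎

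#### Counting colorings

Fix class sizes $\mathbf N=(N_1,\dots,N_4)$ summing to $N$, with $|N_a-N/4|<1$. From now on all colorings have these sizes. Let $Z$ be the number of colorings, and let $\Omega\subset[4]^3$ be the set of the $36$ *patterns* with exactly two colors.

The *planted model* is a uniform choice of a pairing together with one of its colorings. The *doubly planted model* is a uniform choice of a pairing together with an ordered pair of its colorings. Its letters lie in $[4]^2$ and its patterns in $\Omega^2$.

We need one elementary inequality. Let $\varphi(g)=(1+g)\ln(1+g)-g$.

**Lemma A.3.** *Let $\psi(g)=\varphi(g)-g^2/16-5g^3/27$. If $g_1,\dots,g_4\ge-1$ sum to zero, then $\sum_i\psi(g_i)\ge0$.*

*Proof.* Since $\varphi(g)/g^2=\int_0^1\frac{1-s}{1+sg}\,ds$, the ratio $\psi(g)/g^2$ is decreasing. It exceeds $0.01$ at $g=3/2$, so $\psi\ge0$ on $[-1,3/2]$.

We may thus assume $g_1=t\in(3/2,3]$. The other entries are then at most $1/2$. Replace each of them by $\min(g_i,0)$, which does not increase the sum. On $[-1,0]$ the function $\psi$ is convex and decreasing, so the sum is at least
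$$\psi(t)+3\psi(-t/3)\ \ge\ G(t)-\frac{t^2}{12}-\frac{t^3}6,\qquad G(t)=(1+t)\ln(1+t)+(3-t)\ln(1-t/3).$$

Both $G$ and the polynomial $t^2/12+t^3/6$ are convex, so it suffices to compare tangents of $G$ with the polynomial at endpoints. The polynomial equals $0.75$, $3.125$ and $5.25$ at $t=3/2$, $5/2$ and $3$. The tangent at $2$ exceeds $1.09$ and $3.29$ at the ends of $[3/2,5/2]$. The tangent at $14/5$ exceeds $3.31$ and $5.33$ at the ends of $[5/2,3]$. ∎

**Lemma A.4.** *We have $\mathbb EZ^2/(\mathbb EZ)^2\to(1-2(d-1)/81)^{-9/2}$. In both planted models, the pattern frequencies are w.h.p. asymptotically uniform.*

*Proof.* For either alphabet and a vector $\nu$ of letter counts, let $B(\nu)$ be the probability that $\sum_c\nu_c$ independent uniform letters have counts $\nu$. Let $T(\nu)$ be the probability that $M$ independent uniform patterns have letter counts $d\nu$. Put $Q(\nu)=B(\nu)T(\nu)/B(d\nu)$.

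Given the letters on the items, the word seen on the slots is uniform among words with counts $d\nu$. Hence, with $\Lambda=4^N(9/16)^M$,
$$\mathbb EZ=\Lambda\,Q(\mathbf N),\qquad \mathbb EZ^2=\Lambda^2\sum_\nu Q(\nu).$$
The sum is over $4\times4$ count matrices with both margins $\mathbf N$. Write $\nu=N(1+g)/16$ and $\xi=\sqrt N g$, and let $\langle\cdot\rangle$ denote the average over letters. The margins of $g$ are $O(1/N)$.

**Central terms.** Any two letters can be exchanged in the first slot of a suitable pattern. So the differences of the patterns' count vectors generate the whole sum-zero lattice, and the lattice local limit theorem applies to $T$.

In a uniform element of $\Omega$, the transition matrix $\Pi$ from one slot to another has diagonal entries $1/3$ and other entries $2/9$. Its nontrivial eigenvalue is $\theta=1/9$. Relative to independent letters, the covariance of the counts is multiplied by $I+2\Pi$ for $\Omega$, and by $I+2\,\Pi\otimes\Pi$ for $\Omega^2$. The nontrivial eigenvalues of $\Pi\otimes\Pi$ are $\theta$, with multiplicity six, and $\theta^2$ on the nine-dimensional space of matrices with zero margins.

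Thus $Q(\mathbf N)\sim(1+2\theta)^{-3/2}B(\mathbf N)=\Theta(N^{-3/2})$. Uniformly for bounded $\xi$,
$$\frac{Q(\nu)}{Q(\mathbf N)^2}\sim\frac{B(\nu)}{B(\mathbf N)^2}\,(1+2\theta^2)^{-9/2}\exp\Big(\frac{d\theta^2\langle\xi^2\rangle}{1+2\theta^2}\Big).$$
The first factor is the law of the overlap of two independent uniform maps with class sizes $\mathbf N$. Under this law, $\xi$ converges to a standard Gaussian on the nine-dimensional space. The Gaussian integral of the remaining factors is $(1-2(d-1)\theta^2)^{-9/2}$.

**Other terms.** Let $\Psi(g)$ be the mean of $\prod_{s=1}^3(1+g(\text{letter in slot } s))$ over $\Omega^2$. Tilt each letter by the factor $1+g$, and denote the tilted probabilities by $B_g$ and $T_g$. Whenever $T(\nu)>0$,
$$Q(\nu)=e^{-N\langle\varphi(g)\rangle}\,\Psi(g)^M\,\frac{B_g(\nu)}{B_g(d\nu)}\,T_g(\nu)=O\big(T_g(\nu)\,e^{-NF(g)}\big),$$
where $F=\langle\varphi(g)\rangle-\frac d3(\Psi-1)$. Here Stirling's formula bounds the ratio of the $B_g$ terms by a constant.

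For small $g$, the tilted pattern law is at least half the uniform law. Outside an exponentially unlikely event, at least $M/4$ patterns can therefore be taken uniform. The local limit theorem then gives $T_g(\nu)=O(N^{-15/2})$.

The indicator of $\Omega$ is $1_{a=b}+1_{b=c}+1_{a=c}-3\cdot1_{a=b=c}$. So for mean-zero functions $f_1,f_2,f_3$ on $[4]$, the mean of $f_1(a)f_2(b)f_3(c)$ over $\Omega$ is $-\frac13\langle f_1f_2f_3\rangle$. If $g$ has zero margins, it follows that
$$\Psi(g)=1+\frac{\langle g^2\rangle}{27}+\frac{\langle g^3\rangle}9 .$$
Since $d\le5$ and $\varphi\ge0$, applying Lemma A.3 to each row gives
$$F(g)\ \ge\ \frac d5\Big\langle\varphi(g)-\frac{5g^2}{81}-\frac{5g^3}{27}\Big\rangle\ \ge\ c\,\langle g^2\rangle,\qquad c=\frac d5\Big(\frac1{16}-\frac5{81}\Big)>0 .$$

For margins of size $O(1/N)$, this bound holds near $g=0$ up to an error $O(1/N)$, by smoothness. Away from $g=0$, compactness shows that $F$ is bounded below by a positive constant for large $N$. Hence the terms with $\langle\xi^2\rangle>K$ contribute at most $(o_{K\to\infty}(1)+o(1))N^{-3}$ to $\sum_\nu Q(\nu)$. This proves the limit.

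It also shows that $\xi$ is tight in the doubly planted model. Given $\mathbf N$, or given $\nu$ with bounded $\xi$, the patterns are independent uniform patterns conditioned on an event of inverse polynomial probability. Chernoff's bound gives the claim about frequencies. ∎

#### The planted coloring

Condition on the coloring and on a slot word with asymptotically uniform pattern frequencies. The stubs are then matched to the slots uniformly within each color. Each color has $(1+o(1))dN/4$ stubs and $(1+o(1))dN/36$ edges of each direction. A given pair of stubs of that color therefore forms an edge of a given direction with probability $(8/9+o(1))/(dN)$.

For all sufficiently small $\varepsilon>0$, it follows that any $m\le\varepsilon N$ prescribed disjoint pairs, with prescribed directions, are all edges with probability at most $(0.9/(dN))^m$. In a first moment count, each interior vertex of a straight path thus contributes a factor of at most
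$$\Big(\frac N4+1\Big)\,d(d-1)\cdot\frac{0.9}{dN}\ \le\ 0.91.\tag{7}$$

**Lemma A.5.** *In the planted model, (S) holds w.h.p.*

*Proof.* **Large supports.** An *end* is a pair $(e,w)$ with $w$ an endpoint of the edge $e$. Call every end $0$-active. Call $(e,w)$ *$(r+1)$-active* if, among the other edges at $w$ whose far ends are $r$-active, either one has the direction of $e$ or two have different directions.

Suppose that $e$ lies in the support of a stress, and that its $(r+1)$-neighborhood is a tree without terminals. The forms must cancel at each vertex of this neighborhood, so by induction both ends of $e$ are $r$-active.

In the local limit, each of the $d-1\le4$ other stubs at a vertex independently gives an edge of each direction with probability $2/9$, and no edge with probability $1/3$. Let $s_r$ be $2/9$ times the limiting probability that an end is $r$-active. Then $s_0=2/9$, and inclusion–exclusion gives
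$$s_{r+1}\le\tfrac29\big(1-2(1-2s_r)^4+(1-3s_r)^4\big)=\tfrac29s_r\,(4+6s_r-44s_r^2+49s_r^3)\le\tfrac{94}{99}s_r .$$
The last step uses $49s_r\le11$ and $6s-33s^2\le3/11$.

Hence $s_r\to0$. For fixed $r$, only $O(1)$ edges are near the terminals, and the expected number whose neighborhood is not a tree is $O(1)$. Apply Markov's inequality and then let $r\to\infty$. This shows that w.h.p. every stress is supported on at most $\varepsilon N$ edges.

**Small supports.** Consider a connected subgraph with at most $\varepsilon N$ edges, at most two loose vertices, and more edges than vertices. Suppress its non-loose vertices of degree two. This leaves $a$ vertices joined by $s>a$ straight paths. Counting degrees gives $2s\ge3a-4$, so
$$s-a\ \ge\ \max\Big(1,\frac{s-4}3\Big)\ \ge\ \frac s7 .$$

By (7), summing over the direction and interior of a path with given end stubs contributes at most $C/N$. The expected number of such subgraphs with a given $s$ is therefore at most
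$$\sum_{a\le 6s/7}\binom Na\frac{(da)^{2s}}{s!}\Big(\frac CN\Big)^s\ \le\ \Big(\frac{C's}N\Big)^{s/7},$$
where $C$ and $C'$ do not depend on $\varepsilon$. For small $\varepsilon$, the sum over $s\le\varepsilon N$ tends to zero. ∎

#### Existence of a good coloring

We use small subgraph conditioning in the following form.

**Theorem A.6 (Janson [8, Theorem 1]).** *Suppose that the $X_t$ converge to independent Poisson variables with means $\lambda_t>0$. Let $Y\ge0$ have positive mean, and let $\delta_t\ge-1$. Suppose that:*

1. *under the law reweighted by $Y/\mathbb EY$, the $X_t$ converge to independent Poisson variables with means $\lambda_t(1+\delta_t)$;*
2. *$\limsup\mathbb EY^2/(\mathbb EY)^2\le\exp\big(\sum_t\lambda_t\delta_t^2\big)<\infty$.*

*Then $Y>0$ w.h.p., conditional on $X_t=0$ for all $t$ with $\delta_t=-1$.*

*Proof of Theorem 3.4.* Let $Y$ be the number of good colorings. Here $\lambda_t=(2(d-1))^t/(2t)\le8^t$.

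*Label* a rooted, oriented $t$-cycle by the colors of its items and of the remaining slot of each of its reviewers. That slot has three possible colors between equally colored items, and two otherwise. The resulting transfer matrix has eigenvalues $9,1,1,1$, so there are $9^t+3$ labels.

In the planted model, given a slot word as above, the expected number of rooted, oriented cycles with a given label is asymptotic to
$$\Big(\frac N4\,d(d-1)\cdot\frac{6M}{36}\cdot\Big(\frac4{dN}\Big)^2\Big)^t=\frac{2t\lambda_t}{9^t}.$$
In the doubly planted model, Lemma A.4 and the same count give $2t\lambda_t/81^t$ for each pair of labels. In both models the joint factorial moments factorize, because overlapping cycles contribute $O(1/N)$. The cycle counts, classified by length and by label up to rotation and reflection, are therefore asymptotically independent Poisson variables.

Let $w_t=1+3\cdot9^{-t}$, let $\beta_t$ be $9^{-t}$ times the number of bad labels, and put
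$$\delta_t=w_t-\beta_t-1 .$$
A bad label is determined by the positions of its flag changes and $O(1)$ further choices. So $\beta_t=O(t^29^{-t})$, and both $\sum\lambda_t\beta_t$ and $\sum\lambda_t\delta_t^2$ converge. We have $\delta_1=\delta_2=-1$. For $t\ge3$ we have $\delta_t>-1$, since a label with three different item colors is not bad.

Long bad cycles are negligible in the planted model. For $t\le3\ln^2N$, the count above bounds the expected number of bad $t$-cycles by $O(t^2\,0.9^t)$. A longer bad cycle contains a straight path with at least $\ln^2N$ edges, and by (7) there is w.h.p. no such path.

Together with Lemma A.5, this gives
$$\frac{\mathbb EY}{\mathbb EZ}\to\exp\Big(-\sum_t\lambda_t\beta_t\Big)>0 .$$
It also gives condition 1, because reweighting by $Y$ amounts to conditioning the planted coloring to be good.

Next, $\mathbb EY^2/\mathbb EZ^2$ is the probability that both colorings in the doubly planted model are good. For any fixed $t_0$, this is at most the probability that no $t$-cycle with $t\le t_0$ is bad for either coloring. Such $t$-cycles have limiting mean $\lambda_t\big(w_t^2-(w_t-\beta_t)^2\big)$. The limit in Lemma A.4 equals $\exp\big(\sum_t\lambda_t(w_t-1)^2\big)$. Letting $t_0\to\infty$, we obtain
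$$\limsup\frac{\mathbb EY^2}{(\mathbb EY)^2}\le\exp\sum_t\lambda_t\big((w_t-1)^2-2w_t\beta_t+\beta_t^2+2\beta_t\big)=\exp\sum_t\lambda_t\delta_t^2 ,$$
which is condition 2.

By Theorem A.6, a good coloring exists w.h.p. conditional on $X_1=X_2=0$, that is, in a uniform configuration. Lemma A.2 provides the drawing. It is not flat, so by Proposition 3.1 the configuration is not resilient. ∎
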